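\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\tail}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Optimal Rates for Linearizing a Convex Quadratic Constraint\\ via Oblivious Random Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

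\begin{document}
\maketitle

\begin{abstract}
We study how well a convex quadratic constraint in $\R^n$ can be replaced by $N$ linear inequalities that use no new variables and are chosen without seeing the rest of the problem. Tangent planes need $N$ exponential in $n$. We allow random inequalities that may cut into the ellipsoid, and require that each fixed problem be solved accurately with probability $3/4$, in the norm of the ellipsoid. For strictly convex quadratic objectives with arbitrary convex side constraints, the best possible squared error of the solution is $(1+o(1))\log n/\log(N/n)$, when $N/n\to\infty$ and $\log N=n^{o(1)}$. Thus $n^{1+1/\eps+o(1)}$ inequalities are necessary and sufficient for a fixed squared error $\eps$. For objectives of bounded condition number without side constraints, the best squared error has order $1/\log(N/n)$ for $10n\le N\le e^{cn}$. Independent Gaussian cuts attain both rates, and the lower bounds hold for every distribution of cuts. We also obtain a lower tail bound, with sharp exponent, for the maximum of $N$ arbitrarily correlated centered Gaussian variables.
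\end{abstract}

\section{Introduction}

This paper is about convex quadratically constrained quadratic programs (QCQP) of the form
\begin{equation}\label{eq:qcqp}
\begin{aligned}
&\underset{x\in\R^n}{\text{Minimize}} && f(x)=(x-a)^TA(x-a)\\
&\text{subject to} && (x-b)^TB(x-b)\le\tilde b,\qquad x\in\ck .
\end{aligned}
\end{equation}
Here $A$ and $B$ are positive definite and $\tilde b>0$. The closed convex set $\ck$ collects the side constraints, such as linear equations or bounds. Motivated by large web applications, Basu, Saha and Chatterjee \cite{bsc} replace the ellipsoid by $N$ tangent half-spaces at low-discrepancy points. The result is a quadratic program (QP) in the same $n$ variables. Their error bound is stated through a function $g(N)$ that controls the distance between the two solutions. They compute $g$ for a disc and leave its dependence on $n$ open.

Uniform approximation of an ellipsoid is known to be expensive. In fixed dimension, Hausdorff distance $\eps$ takes order $\eps^{-(n-1)/2}$ facets \cite{bi,dudley}, and any fixed approximation factor takes exponentially many in $n$ \cite{ball}. An intersection of $2n$ half-spaces containing the unit ball has a point of norm at least $\sqrt n$ \cite{ivanov}. Polytopes that cross the sphere have been studied for approximation in volume (see \cite{ghk}) and in Gaussian measure \cite{dns,nazarov}. Even in Gaussian measure, a small constant error for the ball needs $2^{\Omega(\sqrt n)}$ facets \cite{dns}. If new variables are allowed, then $O(n\log(1/\eps))$ variables and inequalities suffice, by a construction of Ben-Tal and Nemirovski \cite{btn}. As in \cite{bsc}, we keep the original variables.

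Our aim is to find the best $g$ that any choice of $N$ inequalities can achieve, when the choice depends only on the ellipsoid. We allow the inequalities to be random and to cut off feasible points, and we ask for success with probability $3/4$ on each fixed problem. With errors measured in the norm of the ellipsoid, we prove
\[
g^2=(1+o(1))\,\frac{\log n}{\log (N/n)}
\qquad\text{when } N/n\to\infty \text{ and } \log N=n^{o(1)} .
\]
So polynomially many inequalities give any fixed accuracy, and we determine the exponent. If $\ck=\R^n$ and $A$ has bounded condition number relative to $B$, then $g^2$ has order $1/\log(N/n)$ for $10n\le N\le e^{cn}$. In that case a linear number of inequalities gives any fixed accuracy.

The upper bounds rest on known tools: the sampling argument of Clarkson \cite{clarkson} and of the scenario approach \cite{cc,cg}, and Gordon's comparison theorem \cite{gordon}. Rescaled random scenarios appear in \cite{ns}, and the value of a linear program with Gaussian constraints is determined asymptotically in \cite{bot}. The main contribution is the pair of matching lower bounds, which cover all distributions of inequalities, including randomized low-discrepancy ones. The first comes from a dilation inequality for the Gaussian measure of a polyhedron, and the second from a variance inequality for simplicial cones. We are not aware of earlier versions of either.

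Section \ref{sec:approx} defines the approximate problem and describes the sampling scheme. Section \ref{sec:conv} states the rates and proves that this scheme attains them. Section \ref{sec:lower} proves that no other scheme improves on them, and Section \ref{sec:disc} lists open questions.

\section{QCQP to QP Approximation}\label{sec:approx}

After the substitution $x\mapsto B^{1/2}(x-b)/\sqrt{\tilde b}$, the ellipsoid becomes the Euclidean unit ball
\[
\cs=\{x\in\R^n:\norm x\le1\}.
\]
We use these coordinates throughout, also for errors and for the condition number of $A$. A \emph{problem} $\cp$ is a pair $(f,\ck)$ as in \eqref{eq:qcqp} with $\ck\cap\cs\neq\emptyset$, and $x^*$ denotes its solution. It is a \emph{projection problem} if $A=I$ and $\ck=\R^n$.

\begin{definition}
A \emph{scheme} of size $N$ is a probability distribution on lists of $N$ linear inequalities in $x\in\R^n$. It does not depend on $f$ or $\ck$. We write $\ct$ for the random polyhedron that the list defines. The approximate problem $\cp(\ct)$ is to minimize $f$ over $\ct\cap\ck$. When it is feasible, $\hat x$ denotes its solution.
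\end{definition}

We use the two measures of quality considered in \cite{bsc}, normalized by the size of the ellipsoid.

\begin{definition}
A scheme has \emph{solution error at most $g$} on a class of problems if, for each problem in the class, with probability at least $3/4$,
\[
\cp(\ct)\text{ is feasible}\quad\text{and}\quad\norm{\hat x-x^*}\le g .
\]
It has \emph{feasibility error at most $\eps$} if, for each problem in the class, with probability at least $3/4$,
\[
\cp(\ct)\text{ is feasible},\qquad f(\hat x)\le f(x^*)\quad\text{and}\quad\norm{\hat x}^2\le1+\eps .
\]
Let $g(n,N)$ and $\eps(n,N)$ be the infima of these errors over schemes of size $N$, for the class of all problems. Let $g_\chi(n,N)$ be the infimum of the solution error for problems with $\ck=\R^n$ and condition number at most $\chi$.
\end{definition}

The second measure controls the first.

\begin{lemma}\label{lem:segment}
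If $\hat x\in\ck$, $f(\hat x)\le f(x^*)$ and $\norm{\hat x}^2\le1+\eps$ with $\eps\ge0$, then $\norm{\hat x-x^*}^2\le\eps$. Hence $g(n,N)^2\le\eps(n,N)$.
\end{lemma}
\begin{proof}
Suppose $\hat x\ne x^*$. The open segment between these points lies in $\ck$, and $f<f(x^*)$ on it by strict convexity. So it misses $\cs$. This forces $\norm{x^*}=1$ and $\ip{x^*}{\hat x}\ge1$, and then $\norm{\hat x-x^*}^2\le\norm{\hat x}^2-1$.
\end{proof}

We next record that tangent planes cannot work in high dimension, wherever they are placed.

\begin{lemma}\label{lem:tangent}
Suppose that a scheme of size $N$ always has $\ct\supseteq\cs$, and has solution error at most $g$ on projection problems. Then $N\ge\frac34\exp\big(n/(2(1+g)^2)\big)$.
\end{lemma}
\begin{proof}
Take $a=R\theta$ with $R>1+g$ and $\theta$ uniform on the unit sphere. If $a\in\ct$, then $\hat x=a$ and the error is $R-1>g$. By the standard bound on spherical caps \cite[Lemma 2.2]{ball}, a half-space containing $\cs$ excludes $a$ with probability at most $e^{-n/(2R^2)}$. Thus $Ne^{-n/(2R^2)}\ge3/4$. Let $R\downarrow1+g$.
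\end{proof}

Below, $c$ and $C$ denote positive absolute constants, and logarithms are natural. We put
\[
L=\log(N/n).
\]
We write $\gamma$ for standard Gaussian measure, $\sigma$ for the uniform probability on the unit sphere, and $\tail$ for the upper tail of a standard normal variable. We will use two elementary facts. First,
\begin{equation}\label{eq:tail}
\tail(t)\le\tail(s)\,e^{-(t^2-s^2)/2}\qquad(0\le s\le t).
\end{equation}
Second, a standard Gaussian vector $X\in\R^d$ has $\E(\norm X-\sqrt d)^2\le\E(\norm X^2-d)^2/d=2$, so
\begin{equation}\label{eq:radial}
\Pr\big(\,|\norm X-\sqrt d\,|>y\big)\le2/y^2 .
\end{equation}

\subsection{Sampling Scheme}

Let $N\ge10n$, and let $u_1,\dots,u_N$ be independent standard Gaussian vectors in $\R^n$. For $t>0$ set
\[
\ct_t=\{x:\ip{u_i}{x}\le t\text{ for }i=1,\dots,N\}.
\]
The bounding planes are at distance about $t/\sqrt n$ from the center, so they may pass deep inside $\cs$. Define $s$ by
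\begin{equation}\label{eq:s}
\tail(s)=3n/N .
\end{equation}
Then $s>0$ and $s^2\ge cL$, and $s^2=(2+o(1))L$ as $L\to\infty$.

\subsubsection{The solution stays near the ellipsoid}

The following lemma is a case of the scenario bound \cite{cc,cg}. We include a short proof that allows $\cp(\ct_t)$ to be infeasible.

\begin{lemma}\label{lem:scenario}
Fix $f$ and a closed convex set $\ck$. The probability that $\cp(\ct_t)$ is feasible and $\norm{\hat x}>t/s$ is at most $e^{-n/3}$.
\end{lemma}
\begin{proof}
Call this probability $p$. Suppose $\cp(\ct_t)$ is feasible. The convex set $\ck\cap\{f<f(\hat x)\}$ and the $N$ half-spaces have no common point, although the half-spaces alone do. By Helly's theorem, a set $I$ of at most $n$ half-spaces already excludes all of $\ck\cap\{f<f(\hat x)\}$. Therefore $\hat x$ is also the solution $\hat x_J$ obtained from any subfamily $J\supseteq I$.

Choose $J$ by deleting $k=\lfloor N/2\rfloor$ indices at random. Given the sample, $J\supseteq I$ with probability at least $(1-2n/N)^k$. Now condition instead on $J$ and $(u_i)_{i\in J}$. If $\hat x_J$ exists and has norm greater than $t/s$, then it violates each deleted inequality independently with probability at least $\tail(s)$. Hence
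\[
p\,(1-2n/N)^k\le(1-3n/N)^k .
\]
It follows that $p\le(1-n/N)^k\le e^{-n/3}$.
\end{proof}

\subsubsection{A fixed feasible point survives}

By the union bound, every fixed $x\in\cs$ satisfies
\begin{equation}\label{eq:union}
\Pr(x\notin\ct_t)\le N\tail(t).
\end{equation}
A smaller $t$ is possible if $x$ may be moved sideways. To see this we use Gordon's theorem \cite{gordon}, in the form given in \cite{toh}. Let $\Gamma\in\R^{N\times d}$, $\xi_0\in\R$, $\xi\in\R^N$ and $\zeta\in\R^d$ have independent standard normal entries. For compact $U\subset\R^N$ and $V\subset\R^d$, continuous $F$ and real $y$,
\begin{multline}\label{eq:gordon}
\Pr\Big(\min_{\lambda\in U}\max_{w\in V}\big[\lambda^T\Gamma w+\xi_0\norm\lambda\norm w+F(\lambda)\big]<y\Big)\\
\le\Pr\Big(\min_{\lambda\in U}\max_{w\in V}\big[\norm\lambda\ip\zeta w+\norm w\ip\xi\lambda+F(\lambda)\big]\le y\Big).
\end{multline}

\begin{lemma}\label{lem:sideways}
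Let $n\ge400$, $0<\eta\le1$ and $\tau>0$. Suppose $N\tail(\tau)\le\eta^2\tau^2n/160$, and put $t=\tau\sqrt{1+\eta^2}$. For each $x\in\cs$, with probability at least $4/5$ there is $w\perp x$ with $\norm w\le\eta$ and $x+w\in\ct_t$.
\end{lemma}
\begin{proof}
Since $0\in\ct_t$, we may assume $\norm x=1$. Let $Z_i=\ip{u_i}x$, and let the rows of $\Gamma$ be the components of $-u_i$ in $x^\perp\cong\R^{n-1}$. Then $\Gamma$ is independent of $Z$, and we need $\Gamma w+t\mathbf 1-Z\ge0$. By the minimax theorem, a suitable $w$ exists if
\[
m:=\min_{\lambda\ge0,\ \norm\lambda=1}\big[\eta\norm{\Gamma^T\lambda}+\ip\lambda{t\mathbf 1-Z}\big]\ge0 .
\]
Apply \eqref{eq:gordon} conditionally on $Z$, with $V$ the sphere of radius $\eta$. This gives
\[
\Pr(m+\eta\xi_0<2\eta)\le\Pr\big(\eta\norm\zeta-\norm{(Z-\eta\xi-t\mathbf 1)_+}\le2\eta\big).
\]
By \eqref{eq:tail}, $\E(Z_1-\tau)_+^2=\int_0^\infty2y\,\tail(\tau+y)\,dy\le2\tail(\tau)/\tau^2$. The entries of $Z-\eta\xi$ have variance $1+\eta^2\le2$, so
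\[
\E\norm{(Z-\eta\xi-t\mathbf 1)_+}^2\le4N\tail(\tau)/\tau^2\le\eta^2n/40 .
\]
This norm therefore exceeds $\eta\sqrt n/2$ with probability at most $1/10$. By \eqref{eq:radial}, we have $\norm\zeta\ge\sqrt{n-1}-7>\sqrt n/2+2$ except with probability $2/49$. Thus $\Pr(m<0)\le1/10+2/49+\tail(2)<1/5$.
\end{proof}

\subsection{Algorithm}

Algorithm \ref{algo} states the scheme in the coordinates of \eqref{eq:qcqp}. Its only parameter besides $N$ is the offset $t$, which is chosen in the next section.

\begin{algorithm}[h]
\caption{Gaussian cuts}\label{algo}
\begin{algorithmic}[1]
\State Input: $B,b,\tilde b$, the number $N$ and the offset $t$.
\State Draw independent standard Gaussian vectors $u_1,\dots,u_N\in\R^n$.
\State \Return the inequalities $u_i^TB^{1/2}(x-b)\le t\sqrt{\tilde b}$, for $i=1,\dots,N$.
\end{algorithmic}
\end{algorithm}

\section{Rate of Convergence of $\cp(\ct)$ to $\cp$}\label{sec:conv}

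The following two theorems are our main results.

\begin{theorem}\label{thm:main}
If $n$ is sufficiently large, $N\ge10n$ and $L\le n^{1/20}$, then
\[
c\,\frac{\log n}{L}\le g(n,N)^2\le\eps(n,N)\le C\,\frac{\log n}{L}.
\]
If $n\to\infty$, $L\to\infty$ and $L=n^{o(1)}$, then both $g(n,N)^2$ and $\eps(n,N)$ equal
\[
(1+o(1))\,\frac{\log n}{\log(N/n)} .
\]
In particular, for fixed $\eps>0$, the least size of a scheme with squared solution error at most $\eps$ on all problems is $n^{1+1/\eps+o(1)}$. The same holds for feasibility error at most $\eps$.
\end{theorem}

\begin{theorem}\label{thm:cond}
If $10n\le N\le e^{cn}$ and $\chi\ge1$, then
\[
\frac{c}{\log(N/n)}\le g_\chi(n,N)^2\le\frac{C\log(2\chi)}{\log(N/n)} .
\]
\end{theorem}

The last two assertions of Theorem \ref{thm:main} follow from the asymptotic formula, because the errors are nonincreasing in $N$. We prove the upper bounds here and the lower bounds in Section \ref{sec:lower}. The upper bounds in Theorem \ref{thm:main} follow from the case $\delta=1/8$ of a finite sample result.

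\begin{theorem}\label{thm:finite}
Let $N\ge10n$ and $0<\delta<1$. Define $s$ by \eqref{eq:s} and $t$ by $N\tail(t)=\delta$, and put $\eps=2\log(3n/\delta)/s^2$. For each problem, with probability at least $1-\delta-e^{-n/3}$, the problem $\cp(\ct_t)$ is feasible and
\[
f(\hat x)\le f(x^*),\qquad\norm{\hat x}^2\le1+\eps,\qquad\norm{\hat x-x^*}^2\le\eps .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:union}, $x^*\in\ct_t$ except with probability $\delta$. This gives feasibility and the first inequality. By \eqref{eq:tail}, $t^2-s^2\le2\log(3n/\delta)$, so Lemma \ref{lem:scenario} gives the second. Lemma \ref{lem:segment} gives the third.
\end{proof}

\begin{remark}
With $q$ ellipsoids, run Algorithm \ref{algo} independently for each. To apply Lemma \ref{lem:scenario} to one of them, condition on the other polyhedra and include them in $\ck$. With probability at least $1-q(\delta+e^{-n/3})$, we get $f(\hat x)\le f(x^*)$, and all $q$ constraints hold with $\tilde b$ multiplied by $1+\eps$.
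\end{remark}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cond}]
Taking $c$ small ensures $n\ge400$. If $s^2<160$, then $L\le C$, and $\ct=\{0\}$ has error at most $1$. Otherwise choose
\[
N\tail(\tau)=n/\chi,\qquad\eta^2=160/(\chi s^2),\qquad t=\tau\sqrt{1+\eta^2}.
\]
Since $\tau\ge s$, Lemma \ref{lem:sideways} applies. By \eqref{eq:tail},
\[
\eps:=t^2/s^2-1\le\eta^2+4\log(3\chi)/s^2 .
\]
By Lemmas \ref{lem:scenario} and \ref{lem:sideways}, with probability at least $4/5-e^{-n/3}\ge3/4$ we have $\norm{\hat x}^2\le1+\eps$ and $x^*+w\in\ct_t$ for some $w\perp x^*$ with $\norm w\le\eta$.

Optimality of $x^*$ gives $\nabla f(x^*)=-2\mu x^*$, where $\mu\ge0$, and $\norm{x^*}=1$ if $\mu>0$. Expanding $f(\hat x)\le f(x^*+w)$ around $x^*$ yields
\[
(\hat x-x^*)^TA(\hat x-x^*)\le w^TAw+2\mu\ip{x^*}{\hat x-x^*}.
\]
If the last term is at most $0$, then $\norm{\hat x-x^*}^2\le\chi\eta^2$. If it is positive, then $\norm{x^*}=1$ and $\ip{x^*}{\hat x}>1$, so $\norm{\hat x-x^*}^2\le\norm{\hat x}^2-1\le\eps$. Both bounds are at most $C\log(2\chi)/L$.
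\end{proof}

\section{Comparison with Other Sampling Schemes}\label{sec:lower}

In this section the normals $u_1,\dots,u_N$ are arbitrary vectors. We write $\Pi_E$ for orthogonal projection onto a subspace $E$, and $h_\ct(\psi)=\sup_{x\in\ct}\ip\psi x$. The number $N$ enters both lower bounds through the following standard estimate.

\begin{lemma}\label{lem:spans}
Let $u_1,\dots,u_N\in\R^d$, let $1\le r\le N$ be an integer, and put
\begin{equation}\label{eq:beta}
\ell=\log(eN/r),\qquad\beta=1+\sqrt{2\ell+2},\qquad\text{so that }3\le\beta\le3\sqrt\ell .
\end{equation}
Let $\mathcal E$ be the family of subspaces spanned by at most $r$ of the $u_i$. Call $x$ \emph{typical} if $\norm{\Pi_Ex}\le\beta\sqrt r$ for all $E\in\mathcal E$. Then $|\mathcal E|\le e^{r\ell}$, and a standard Gaussian vector $X$ is typical with probability at least $1-e^{-r}$.
\end{lemma}
\begin{proof}
We have $\sum_{j\le r}\binom Nj\le(eN/r)^r$. By Gaussian concentration, $\Pr(\norm{\Pi_EX}>\sqrt r+y)\le e^{-y^2/2}$ for each $E\in\mathcal E$. Take $y^2=2r(\ell+1)$ and sum over $E$.
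\end{proof}

We also need to pass from quadratic to linear objectives.

\begin{lemma}\label{lem:linear}
Fix $\ck$ and a unit vector $\varphi$. Suppose the problems with objectives $\norm{x-k\varphi}^2$, $k=1,2,\dots$, all have the same solution $x^*$, and a scheme has solution error at most $g$ on them. Then, with probability at least $3/4$, the function $\ip\varphi\cdot$ attains its maximum over $\ct\cap\ck$ at a point within distance $g$ of $x^*$.
\end{lemma}
\begin{proof}
By Fatou's lemma, with probability at least $3/4$ the solution $\hat x_k$ is within $g$ of $x^*$ for infinitely many $k$. Let $v$ be a limit point of these solutions. For $y\in\ct\cap\ck$ we have $\ip{k\varphi-\hat x_k}{y-\hat x_k}\le0$. Dividing by $k$ and passing to the limit gives $\ip\varphi{y-v}\le0$.
\end{proof}

\subsection{A Dilation Inequality}

The next result limits how much Gaussian measure a polyhedron with few facets can lose when it is shrunk. It does not involve the dimension. The proof repeatedly finds a violated inequality and resamples one coordinate, in the spirit of Moser and Tardos \cite{mt}.

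\begin{theorem}\label{thm:dilation}
Let $\cq=\{x\in\R^d:\ip{u_i}x\le h_i,\ i=1,\dots,N\}$. Let $\eps>0$, $D=\sqrt{1+\eps}$ and $0<\kappa<1$, and let $r,\ell,\beta$ be as in Lemma \ref{lem:spans}. Put
\[
z=\beta\sqrt{\eps/(1-\kappa)},\qquad\Delta=3\exp\big(-\kappa r\tail(z)\big).
\]
Then
\begin{align}
\gamma(\cq)&\le\gamma\{x:\dist(x,\cq/D)\le2\beta\sqrt r\}+\Delta,\label{eq:dil1}\\
\gamma(\cq)&\le(De^\ell)^r\,\gamma(\cq/D)+\Delta.\label{eq:dil2}
\end{align}
\end{theorem}
\begin{proof}
Let $X$ and $G$ be independent standard Gaussian vectors. Then $Y=(X+\sqrt\eps\,G)/D$ is also standard Gaussian. For a subspace $E$ define the hybrid point
\[
H_E=\Pi_EY+D\,\Pi_{E^\perp}X .
\]
Start with $E_0=\{0\}$. For $j=1,\dots,r$, attempt the following step.
\begin{enumerate}
\item If $H_{E_{j-1}}\in\cq$, stop and declare a \emph{hit}.
\item Otherwise let $i$ be the first index with $\ip{u_i}{H_{E_{j-1}}}>h_i$. If $u_i\in E_{j-1}$, stop.
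\item Otherwise let $e_j$ be the unit vector along $\Pi_{E_{j-1}^\perp}u_i$. Set
\[
E_j=E_{j-1}+\R u_i,\qquad X_j=\ip{e_j}X,\qquad G_j=\ip{e_j}G .
\]
\end{enumerate}
All the $E_j$ belong to $\mathcal E$, and the $e_j$ are orthonormal. The point $H_{E_{j-1}}$ involves $G$ only through $G_1,\dots,G_{j-1}$. Thus the decision to continue, the vector $e_j$ and the number $X_j$ are determined by $X,G_1,\dots,G_{j-1}$. By induction, given these variables, $\Pi_{E_{j-1}^\perp}G$ is standard Gaussian on $E_{j-1}^\perp$. In particular $G_j$ is conditionally standard normal.

Suppose $Y\in\cq$. The procedure cannot stop at item 2, since there we would have $\ip{u_i}Y=\ip{u_i}{H_{E_{j-1}}}>h_i$. At each completed step,
\[
0>\ip{u_i}{Y-H_{E_{j-1}}}=\norm{\Pi_{E_{j-1}^\perp}u_i}\,\ip{e_j}{Y-DX}.
\]
Since $D(Y-DX)=\sqrt\eps\,G-\eps X$, this means
\begin{equation}\label{eq:pass}
G_j<\sqrt\eps\,X_j .
\end{equation}
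So $Y\in\cq$ implies either a hit, or $r$ completed steps that all satisfy \eqref{eq:pass}.

Call step $j$ \emph{short} if $X_j^2\le\beta^2/(1-\kappa)$. This is known before $G_j$ is revealed, and a short step satisfies \eqref{eq:pass} with conditional probability at most $1-\tail(z)$. If $X$ is typical and $r$ steps are completed, then $\sum_jX_j^2\le\beta^2r$, so at least $\kappa r$ steps are short. The probability that $\lceil\kappa r\rceil$ short steps occur and that the first $\lceil\kappa r\rceil$ all satisfy \eqref{eq:pass} is at most $\exp(-\kappa r\tail(z))$. Applying Lemma \ref{lem:spans} to both $X$ and $Y$, we obtain
\begin{equation}\label{eq:hit}
\gamma(\cq)\le\Pr\big(X,Y\text{ are typical and }H_E\in\cq\text{ for some }E\in\mathcal E\big)+\Delta .
\end{equation}

On this event, $\dist(X,\cq/D)\le\norm{X-H_E/D}=\norm{\Pi_E(X-Y/D)}\le2\beta\sqrt r$. This proves \eqref{eq:dil1}. For a fixed $E$, the vector $H_E$ is centered Gaussian with covariance $\Pi_E+D^2\Pi_{E^\perp}$. Its density is at most $D^{\dim E}$ times that of $DX$, so $\Pr(H_E\in\cq)\le D^r\gamma(\cq/D)$. A union bound in \eqref{eq:hit} proves \eqref{eq:dil2}.
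\end{proof}

Theorem \ref{thm:dilation} has a consequence of independent interest. Nazarov's inequality \cite{nazarov} limits how sharply a maximum of Gaussian variables can concentrate in its bulk, and upper bounds on its lower tail are studied in \cite{ptv}. We get a lower bound on that tail for every covariance.

\begin{corollary}
Fix $D>1$. If $\xi_1,\dots,\xi_N$ are centered and jointly Gaussian, and $\Pr(\max_i\xi_i\le t)\ge1/2$, then
\[
\Pr\big(\max_i\xi_i\le t/D\big)\ge\exp\big(-N^{1-1/D^2+o(1)}\big)\qquad(N\to\infty),
\]
uniformly in $t$ and the covariance. The exponent is attained by independent standard normal variables, with $t$ the median of their maximum.
\end{corollary}
\begin{proof}
Write $\xi_i=\ip{u_i}X$ and $\eps=D^2-1$. Fix $\alpha$ with $1-1/D^2<\alpha<1$, and then $\kappa$ with $\alpha>\eps(1-\alpha)/(1-\kappa)$. For $r=\lceil N^\alpha\rceil$ we have $\tail(z)=N^{-\eps(1-\alpha)/(1-\kappa)+o(1)}$, so $\Delta\to0$. Now \eqref{eq:dil2} gives the lower bound $\exp(-N^{\alpha+o(1)})$. In the independent case $t^2=(2+o(1))\log N$, and the probability is $(1-\tail(t/D))^N$.
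\end{proof}

\subsection{The Lower Bound for General Problems}

We first treat a single polyhedron. If it contains a constant fraction of the points of norm about $1$, then it must protrude from the ball in most directions.

\begin{lemma}\label{lem:single}
For $0<\kappa\le1/2$ there is $C_\kappa$ with the following property. Let $n\ge C_\kappa$, $1\le L\le n^{\kappa/10}$ and $D_0\ge1$. If a polyhedron $\ct\subseteq\R^n$ given by $N$ inequalities satisfies
\begin{equation}\label{eq:two}
\gamma\big((\sqrt n+7)\ct\big)\ge1/5\qquad\text{and}\qquad\sigma\{\psi:h_\ct(\psi)\le D_0\}\ge1/5,
\end{equation}
then $D_0^2-1\ge(1-\kappa)^4\log n/(L+C_\kappa)$.
\end{lemma}
\begin{proof}
Choose $c_\kappa\in(0,1)$ so small that $2\cdot10^6c_\kappa(4+\log(1/c_\kappa))^3<\kappa^2$. Apply Theorem \ref{thm:dilation} to $\cq=(\sqrt n+7)\ct$ with
\[
r=\lceil c_\kappa n/L^3\rceil,\qquad\eps=2(1-\kappa)^2\log n/\beta^2 .
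\]
For large $n$ we have $r\le2c_\kappa n/L^3$ and
\begin{equation}\label{eq:ell}
\ell\le1+L+3\log L+\log(1/c_\kappa)\le L\big(4+\log(1/c_\kappa)\big).
\end{equation}
Hence $10^6\ell^3r<\kappa^2n$. Moreover $z^2=2(1-\kappa)\log n$, so $r\tail(z)\ge c\,c_\kappa n^{7\kappa/10}/\sqrt{\log n}$, and $\Delta\le1/10$ for large $n$.

Let $X$ be standard Gaussian and $F=\dist(X,\cq/D)$. By \eqref{eq:dil1}, $F\le2\beta\sqrt r$ with probability at least $1/10$. Suppose, for a contradiction, that $D_0^2-1\le(1-\kappa)\eps$. The length and direction of $X$ are independent. So \eqref{eq:radial} and \eqref{eq:two} show that, with probability at least $1/10$,
\[
F\ge\norm X-(\sqrt n+7)D_0/D\ge\sqrt n\,(1-D_0/D)-14 .
\]
Since $F$ is a $1$-Lipschitz function of $X$, its variance is at most $1$. Two applications of Chebyshev's inequality give
\[
\sqrt n\,(1-D_0/D)\le2\beta\sqrt r+14+2\sqrt{10}\le9\beta\sqrt r .
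\]
On the other hand $\eps\ge1/\beta^2$, so
\[
1-\frac{D_0}D\ge\frac{D^2-D_0^2}{2D^2}\ge\frac{\kappa\eps}{2(1+\eps)}\ge\frac\kappa{4\beta^2}.
\]
Together these give $\kappa^2n\le1296\beta^6r\le10^6\ell^3r$, a contradiction. Therefore $D_0^2-1>2(1-\kappa)^3\log n/\beta^2$. Finally, the first inequality in \eqref{eq:ell} gives $\beta^2/2\le(L+C_\kappa)/(1-\kappa)$ for a suitable $C_\kappa$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Fix $0<\kappa\le1/2$. Let $n$ be large in terms of $\kappa$, and let $1\le L\le n^{\kappa/10}$. We show that no scheme has solution error at most $g$ on all problems, where
\[
g^2=(1-\kappa)^5\log n/(L+C_\kappa).
\]
Taking $\kappa=1/2$ gives the first assertion of the theorem, and letting $\kappa\to0$ gives the second. Note that $n^{-1/20}\le g^2\le\log n$. Suppose such a scheme exists.

The problem with $\ck=\{x\}$ shows that $\Pr(x\in\ct)\ge3/4$ for each $x\in\cs$. By \eqref{eq:radial},
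\begin{equation}\label{eq:avg1}
\E\big[1-\gamma((\sqrt n+7)\ct)\big]\le1/4+2/49 .
\end{equation}

Next, let $(\psi,\omega)$ be a uniformly random orthonormal pair, independent of $\ct$. Define another orthonormal pair by
\[
\theta=\frac{\psi+g\omega}{\sqrt{1+g^2}},\qquad\varphi=\frac{g\psi-\omega}{\sqrt{1+g^2}} .
\]
By Lemma \ref{lem:linear}, each of the following events has probability at least $3/4$.
\begin{itemize}
\item[(i)] The function $\ip\psi\cdot$ has a maximizer $v$ over $\ct$ with $\norm{v-\psi}\le g$. Here we use $\ck=\R^n$ and $x^*=\psi$.
\item[(ii)] Every $x\in\ct$ with $\ip\theta x\ge1$ has $\ip\varphi x\le g$. Here we use $\ck=\{x:\ip\theta x\ge1\}$ and $x^*=\theta$.
\end{itemize}
In (i), take the maximizer nearest to $\psi$, so that $v$ depends only on $(\ct,\psi)$. The conditional second moment of $\ip v\omega$ is at most $(1+g)^2/(n-1)$. Hence the probability that (i) holds and $|\ip v\omega|>n^{-1/3}$ is $o(1)$. Put
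\[
D_0=\sqrt{1+g^2}+n^{-1/3}(g+1/g).
\]
If $|\ip v\omega|\le n^{-1/3}$ and $\ip v\psi>D_0$, then $\ip\theta v>1$ and $\ip\varphi v>g$, which contradicts (ii). Thus
\begin{equation}\label{eq:avg2}
\E\,\sigma\{\psi:h_\ct(\psi)>D_0\}\le1/2+o(1).
\end{equation}

For large $n$, the right sides of \eqref{eq:avg1} and \eqref{eq:avg2} add up to at most $4/5$. Some realization of $\ct$ therefore satisfies \eqref{eq:two}. Lemma \ref{lem:single} gives $D_0^2-1\ge g^2/(1-\kappa)$. But $D_0^2-1=g^2+O(n^{-1/4})$ and $g^2\ge n^{-1/20}$, a contradiction.
\end{proof}

\begin{remark}
For the feasibility error, the lower bound holds already on projection problems. If $a\in\cs$, then $f(\hat x)\le f(x^*)$ means $a\in\ct$. Taking $a=k\psi$ and arguing as in Lemma \ref{lem:linear} gives $h_\ct(\psi)\le\sqrt{1+\eps}$ with probability at least $3/4$. After averaging, Lemma \ref{lem:single} applies directly.
\end{remark}

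\subsection{The Lower Bound for Projection Problems}

All linear objectives in the normal cone of a vertex lead to the same solution. A small solution error therefore requires narrow normal cones. We show that cones built from only $N$ vectors cannot be narrow on a large part of the sphere.

Let $u_1,\dots,u_n$ be a basis of $\R^n$, and let $\mathcal C$ be the cone it generates. For $x=\sum_i\lambda_iu_i$, let $W=W(x)$ be the matrix with columns $w_i=\lambda_iu_i$. Define the effective rank
\[
\rho(x)=\tr\big[WW^T(I+WW^T)^{-1}\big].
\]
The first lemma says that a large effective rank forces a large variance. Its proof is of Cram\'er--Rao type, and it needs no assumption on the conditioning of the basis.

\begin{lemma}\label{lem:variance}
Let $X$ be a standard Gaussian vector conditioned to lie in $\mathcal C$. For every $v\in\R^n$,
\[
\E\norm{X-v}^2\ge\tfrac15\,\E\rho(X).
\]
\end{lemma}
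\begin{proof}
Put $R=(I+WW^T)^{-1}$ and $M=I-R=WW^TR$. Let $V_1,\dots,V_n$ be the columns of $M$. These are smooth vector fields on $\R^n$, and their derivatives grow at most polynomially. For a field $V$, write $V'$ for its Jacobian and $d^*V=\ip xV-\dv V$.

If $V$ is tangent to every facet of $\mathcal C$, then Gaussian integration by parts has no boundary term:
\begin{equation}\label{eq:ibp}
\E[F\,d^*V]=\E\ip{\nabla F}V ,
\end{equation}
provided $F$, $V$ and their derivatives grow at most polynomially. Let $(u_i^*)$ be the dual basis, so that $\lambda_i=\ip{u_i^*}x$. Then $(u_i^*)^TM=\lambda_i^2u_i^TR$, so $\ip{u_i^*}{V_k}$ and its gradient vanish on $\{\lambda_i=0\}$. Thus both $V_k$ and $V_k'V_k$ are tangent to every facet. Direct differentiation gives
\[
\ip{\nabla d^*V}V=\norm V^2+\tr\big((V')^2\big)+d^*(V'V).
\]
Apply \eqref{eq:ibp} to $V_k$ with $F=d^*V_k$, and to $V_k'V_k$ with $F=1$. We obtain
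\begin{equation}\label{eq:energy}
\E(d^*V_k)^2=\E\big[\norm{V_k}^2+\tr\big((V_k')^2\big)\big].
\end{equation}

We bound the sum of the right side over $k$. First, $\sum_k\norm{V_k}^2=\tr M^2\le\rho$. Next, in the interior of $\mathcal C$ put $w_i^*=u_i^*/\lambda_i$. These vectors are the rows of $W^{-1}$. The derivative of $M$ in a direction $y$ is $2\sum_i\ip{w_i^*}y\,Rw_i(Rw_i)^T$. Hence
\[
V_k'=2\sum_i(Rw_i)_k\,Rw_i\,(w_i^*)^T .
\]
The matrix $J$ with entries $J_{ij}=\ip{w_i^*}{Rw_j}$ equals $W^{-1}RW=(I+W^TW)^{-1}$. It is symmetric and $0\preceq J\preceq I$. Its entrywise square is a principal submatrix of $J\otimes J$, so that matrix is also at most $I$. Therefore
\[
\sum_k\tr\big((V_k')^2\big)=4\sum_{i,j}J_{ij}^2\ip{Rw_i}{Rw_j}\le4\tr(W^TR^2W)\le4\rho .
\]
So \eqref{eq:energy} gives $\sum_k\E(d^*V_k)^2\le5\,\E\rho$. Finally, \eqref{eq:ibp} and the Cauchy--Schwarz inequality give
\[
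\E\rho=\E\tr M=\sum_k\E\big[(X-v)_k\,d^*V_k\big]\le\big(\E\norm{X-v}^2\big)^{1/2}(5\,\E\rho)^{1/2}. \qedhere
\]
\end{proof}

The second lemma says that a small effective rank forces a sparse approximation. It combines volume sampling \cite{drvw} with Maurey's empirical method \cite{pisier}.

\begin{lemma}\label{lem:sparse}
Let $r\ge1$ be an integer. If $x\in\mathcal C$ and $\rho(x)\le r/20$, then $x$ is within distance $\sqrt n/3$ of a subspace spanned by at most $r$ of the $u_i$.
\end{lemma}
\begin{proof}
For $S\subseteq\{1,\dots,n\}$, let $E_S$ be the span of $(w_i)_{i\in S}$ and $p_S$ its Gram determinant, with $p_\emptyset=1$. Choose $S$ with probability proportional to $p_S$. We have $\sum_Sy^{|S|}p_S=\det(I+yW^TW)$. The logarithmic derivative at $y=1$ shows that $\E|S|=\rho$. Since $p_S\dist(w_i,E_S)^2=p_{S\cup\{i\}}$ for $i\notin S$, we also have $\E\sum_i\dist(w_i,E_S)^2=\E|S|$. So we can fix $S$ with
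\[
|S|+\sum_i\norm{\tilde w_i}^2\le2\rho\le r/10,\qquad\tilde w_i=\Pi_{E_S^\perp}w_i .
\]
Draw $q=r-|S|\ge9r/10$ independent uniform indices $i_1,\dots,i_q$. The vector $\frac nq\sum_j\tilde w_{i_j}$ has mean $\Pi_{E_S^\perp}x$. Its mean squared distance from that point is at most $\frac nq\sum_i\norm{\tilde w_i}^2\le n/9$. For some outcome, $E_S$ and the drawn vectors span the required subspace.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:cond}]
Taking $c$ small makes $n/L$ as large as we wish. Suppose a scheme has solution error at most $g$ on projection problems. By Lemma \ref{lem:linear} and averaging, some realization $\ct$ has the following property. For a set of directions $\psi$ of measure at least $3/4$, the function $\ip\psi\cdot$ has a maximizer $v$ over $\ct$ with $\norm{v-\psi}\le g$.

Such a $\psi$ lies in the cone generated by the normals that are active at $v$. Almost every $\psi$ avoids all proper subspaces spanned by normals, and then $v$ is a vertex. Triangulate the normal cone of each vertex into simplicial cones generated by its active normals. This is possible for any finite vector configuration \cite{drs}. We get finitely many cones $\mathcal C$ with disjoint interiors, each attached to a vertex $v_{\mathcal C}$. On the interior of each cone, define $\rho$ from its generators.

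Let $X$ be standard Gaussian. By \eqref{eq:radial} and the independence of length and direction, with probability at least $\frac34\cdot\frac{47}{49}>0.7$ the point $X$ lies in one of these cones $\mathcal C$ and
\begin{equation}\label{eq:near}
\norm{X-\sqrt n\,v_{\mathcal C}}\le g\sqrt n+7 .
\end{equation}
Call $\mathcal C$ \emph{narrow} if \eqref{eq:near} has conditional probability at least $2/3$ given $X\in\mathcal C$. The union $\Omega$ of the narrow cones satisfies $0.7\le\gamma(\Omega)+\frac23(1-\gamma(\Omega))$, so $\gamma(\Omega)\ge1/10$.

By Borell's lemma \cite{borell}, a log-concave random vector $Z$ with $\Pr(\norm Z\le y)\ge2/3$ has $\E\norm Z^2\le Cy^2$. Apply this on each narrow cone, and then use Lemma \ref{lem:variance}. Summing over the narrow cones gives
\begin{equation}\label{eq:rhoupper}
\E\big[\rho(X)\mathbf 1_{X\in\Omega}\big]\le5C(g\sqrt n+7)^2 .
\end{equation}

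Now take $r=\lfloor c_1n/L\rfloor$ in Lemma \ref{lem:spans}. Then $r\ell\le c_1n(2+\log(2/c_1))$. So we can fix a small absolute constant $c_1$ for which $\beta\sqrt r\le\sqrt n/3$. If $X\in\Omega$ is typical and $\rho(X)\le r/20$, then Lemma \ref{lem:sparse} gives $\norm X^2\le2n/9<n/4$. By Lemma \ref{lem:spans} and \eqref{eq:radial},
\[
\Pr\big(X\in\Omega,\ \rho(X)\le r/20\big)\le e^{-r}+8/n\le1/20
\]
when $n/L$ is large. The left side of \eqref{eq:rhoupper} is therefore at least $r/400$. Thus $g\sqrt n+7\ge c_2\sqrt{n/L}$ for an absolute constant $c_2>0$. For large $n/L$ this gives $g^2\ge c_2^2/(4L)$.
\end{proof}

\section{Discussion and Future Work}\label{sec:disc}

We have determined how the error of an oblivious linearization depends on the dimension and on the number of inequalities, in the ranges of Theorems \ref{thm:main} and \ref{thm:cond}. Moving the planes inside the ellipsoid reduces their number from exponential to polynomial for any fixed accuracy. Once this is done, no arrangement of the normals beats independent sampling by more than a factor $1+o(1)$ in the asymptotic regime of Theorem \ref{thm:main}. The lower bounds also show that the number of inequalities grows exponentially in $1/\eps$ throughout our ranges. High accuracy at moderate size therefore calls for new variables, as in \cite{btn}, or for cuts that depend on the problem.

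Several questions remain open. We do not know whether the factor $\log(2\chi)$ in Theorem \ref{thm:cond} is necessary for $\chi\le n$, or what the best constant is for projection problems. Our proof of the sharp constant in Theorem \ref{thm:main} needs $\log N=n^{o(1)}$, and the formula may hold for larger $N$. Finally, our results count inequalities and make no claim about running time. Gaussian cuts are dense, so it would be useful to attain the same rates with a constraint matrix that admits fast multiplication.

\end{document}
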